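\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\eff{_{\rm eff}}
\def\pr{\hbox{pr}}
\def\Pn{\mathbb P_n}
\def\Un{\mathbb U_n}
\def\cI{{\cal I}}

\begin{document}

\begin{center}
{\Large\bf A short proof of normality and efficiency in\\[3pt]
semiparametric regression of mean residual life}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhao, Ma, Lin and Li (2020) estimate the index coefficients of a mean residual life model from censored data by solving kernel estimating equations. Their main theorem states that the estimators are root-$n$ consistent and asymptotically normal, and that an estimated weight makes them semiparametrically efficient. We give a simpler proof for the same estimators, kernels and bandwidths. The estimated weight depends on the covariates only through the index. Conditioning on the indices and outcomes therefore reduces the estimating function to a $U$-statistic, and one expansion of this statistic gives consistency, the rate and the limit law. Neither the sample Jacobian nor uniform consistency of the weight is needed.
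\end{abstract}

{\it Keywords:} Censoring, index model, mean residual life, semiparametric efficiency, $U$-statistic.

\section{Introduction}

The benefit of a kidney transplant can be measured by the gain in a patient's expected remaining lifetime. Estimating this gain calls for a regression model of mean residual life, and for valid inference on its coefficients under censoring.

Early models prescribed how the covariates act. Oakes and Dasu (1990) introduced the proportional model, Chen and Cheng (2005) fitted it to censored data, and Chen (2007) studied an additive model. Zhao, Ma, Lin and Li (2020), abbreviated ZMLL below, let the mean residual life be an unknown function of time and a linear index; see also their later article (2024). The same estimating equations and efficiency result appear in terms of hazards in Zhao, Ma and Lu (2017). Sun et al.\ (2019) studied related equations, assuming convergence rates for a nuisance estimator and its derivative.

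The proof in ZMLL starts from bias and variance calculations for six nonparametric estimators. It then establishes consistency, finds the limit of the sample Jacobian, and analyzes four terms at the true parameter. The efficient score is found by solving an integral equation. The Jacobian is delicate: it contains a second derivative of the estimated hazard, which is not consistent at the permitted bandwidths.

We prove their main result, Theorem 2, together with their Theorem 1, by a shorter route that uses none of their lemmas. Fix a trial parameter and condition on all the indices and outcomes. The estimated weight becomes nonrandom, while the covariates remain independent. It follows that the weight can be changed by an amount of the order of the bandwidth at negligible cost. We use this freedom to remove every random denominator. What remains is a $U$-statistic, which we control by Rosenthal's inequality. Efficiency follows by exhibiting one submodel.

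The tools have earlier sources. Powell, Stock and Stoker (1989) treated kernel estimators of index coefficients as $U$-statistics. Schick (1993) used conditioning to handle estimated scores, and Shao, Cook and Weisberg (2010) exploited equations that are unbiased for any weight depending on the index and the response. Lemma \ref{lem:U} is a weak form of an inequality of Arcones and Gin\'e (1993); its proof combines devices of Hoeffding (1963) and Gin\'e, Lata{\l}a and Zinn (2000). The passage from a uniform expansion to the limit law is as in Pakes and Pollard (1989). The submodel parallels that of Kuchibhotla and Patra (2020), and the notation $\prec$ is from Erd\H{o}s, Knowles and Yau (2013).

Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimators. Section \ref{sec:asymp} gives the conditions and results, and Section \ref{sec:disc} discusses their scope. The proofs are in the Supplement.

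\section{Semiparametric regression of mean residual life}\label{sec:model}

The failure time $T$ and the covariates $X\in\mathbb R^p$ satisfy
\[
E(T-t\mid T\ge t,X)=m(t,\beta_0\trans X),
\]
with $m$ unknown. The $p\times d$ matrix $\beta$ has upper block $I_d$ and lower block $\theta\in\Theta$. Let $W$ contain the last $p-d$ components of $X$, and put $V=V_\theta=\beta\trans X$ and $V^0=\beta_0\trans X$. The hazard of $T$ given $X$ is $\lambda_0(t,V^0)$, where $\lambda_0=(\partial m/\partial t+1)/m$.

The censoring time $C$ is independent of $T$ given $X$, and $C\le\tau<\infty$. We observe $n$ independent copies $O_i$ of $O=(X,Z,\Delta)$, where $Z=\min(T,C)$ and $\Delta=1(T\le C)$. Put $Y(t)=1(Z\ge t)$ and $N(t)=\Delta1(Z\le t)$, and let $M$ be the martingale with $dM(t)=dN(t)-Y(t)\lambda_0(t,V^0)dt$. Time integrals run over $[0,\tau]$.

For a trial value $\theta$, let $f_V$ be the density of $V$ and define
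\begin{gather*}
r(t,v)=f_V(v)\,\pr(Z\ge t\mid V=v),\qquad \mu(t,v)=E(W\mid V=v,Z\ge t),\\
\lambda(t,v)=E\{\lambda_0(t,V^0)\mid V=v,Z\ge t\}.
\end{gather*}
Thus $\lambda$ is the hazard of an observed failure given the trial index. It is the limit of the kernel hazard estimator, which ZMLL denote by $\lambda(t,\beta\trans X)$. We usually suppress $\theta$, and mark values at $\theta_0$ by the subscript $0$. A prime on a function of $(t,v)$ means $\partial/\partial v$.

\section{A semiparametrically efficient estimator}\label{sec:est}

\subsection{The efficient score function}

For a weight $g(t,v)$, put
\[
\psi=\int g(t,V^0)\otimes\{W-\mu_0(t,V^0)\}\,dM(t).
\]
With $g=\lambda_0'/\lambda_0$, this is the function $S\eff$ in equation (7) of ZMLL. Indeed, in their notation, $\lambda_0'/\lambda_0=m_{12}/(m_1+1)-m_2/m$, and the factor $\pr(T\ge t\mid X)$ cancels in $\mu_0$.

\subsection{Construction of the estimators}

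Let $\Pn$ denote the sample average, $K_h$ the product kernel with bandwidth $h$, and $K_b$ the univariate kernel with bandwidth $b$. Define
\begin{gather*}
\wh r(t,v)=\Pn\{K_h(V-v)Y(t)\},\qquad
\wh\mu(t,v)=\Pn\{K_h(V-v)Y(t)W\}/\wh r(t,v),\\
\wh\lambda(t,v)=\Pn\int K_b(s-t)\frac{K_h(V-v)}{\wh r(s,v)}\,dN(s).
\end{gather*}
The estimating function and its population version are
\[
\Psi_n(\theta)=\Pn[\Delta\,\wh g(Z,V)\otimes\{W-\wh\mu(Z,V)\}],\qquad
\Psi(\theta)=E[\Delta\,g(Z,V)\otimes\{W-\mu(Z,V)\}].
\]
We treat two cases together.
\begin{itemize}
\item {\it Prescribed weight:} $\wh g=g$ is a given function. This is equation (10) of ZMLL.
\item {\it Efficient weight:} $\wh g=\wh\lambda'/\wh\lambda$ and $g=\lambda'/\lambda$. This is their equation (13). Their definitions give $\wh m_1+1=\wh\lambda\wh m$ and $\wh m_{12}=\wh\lambda'\wh m+\wh\lambda\wh m_2$, so that $\wh m_{12}/(\wh m_1+1)-\wh m_2/\wh m$ reduces to $\wh\lambda'/\wh\lambda$.
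\end{itemize}
The estimator $\wh\theta$ is any root of $\Psi_n$ in $\Theta$. It is enough that $\Psi_n(\wh\theta)=o_p(n^{-1/2})$.

\section{Asymptotic properties and semiparametric efficiency}\label{sec:asymp}

The bounds in the following conditions are uniform over $\theta\in\Theta$, $t\in[0,\tau]$ and the support of $V$.

\begin{enumerate}[label=C\arabic*]
\item ({\it kernel}) $K$ is symmetric, decreasing on $[0,\infty)$, and integrates to one. Its moments of orders $1,\dots,\nu-1$ vanish, and $0<\int u^\nu K(u)du<\infty$. Further, $K'$ is absolutely continuous and $\int(1+u^2)(K^2+K'^2+K''^2)du<\infty$.
\item ({\it bandwidths}) $h\to0$, $b\to0$, $nh^{2\nu}\to0$ and $nh^{d+2}b\to\infty$, with $2\nu>d+1$.
\item ({\it index density}) $f_V$ has a compact convex support $\cI=\cI_\theta$. On it, $f_V$ is bounded away from zero and infinity and has a bounded derivative.
\item ({\it smoothness}) $\mu$, $\mu'$ and $\mu''$ are bounded.
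\item ({\it survival function}) $\pr(Z\ge t\mid V=v)$ and $\lambda(t,v)$ are bounded away from zero and infinity, and have bounded partial derivatives up to order two.
\item ({\it boundedness}) $\Theta$ is compact and contains $\theta_0$ in its interior.
\item ({\it uniqueness}) $\theta_0$ is the only zero of $\Psi$ in $\Theta$, and the derivative $A$ of $\Psi$ at $\theta_0$ is nonsingular. A prescribed weight is bounded and Lipschitz in $v$.
\end{enumerate}

These are the conditions of ZMLL in the present notation, with at most two derivatives where they ask for four. We have written out what their statement or proof uses tacitly. The bounds are uniform and refer to the follow-up period, the support is convex so that Taylor expansions apply, $\Theta$ is closed, $A$ can be inverted, and a prescribed weight is smooth and identifies $\theta_0$. The existence of $A$ is proved in Lemma \ref{lem:pop}.

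Although written for general $d$, {\it Conditions C1 and C2 hold together only when $\nu=2$ and $d=1$}, here as in ZMLL. An integrable symmetric kernel that decreases on $[0,\infty)$ is nonnegative. Its second moment is then positive, so $\nu=2$. Now $nh^4\to0$ and $nh^{d+2}b\to\infty$ force $d=1$. The proof in ZMLL also invokes $nh^4\to0$ explicitly. We therefore lose no case of their theorem by taking $V$ and $g$ to be scalar from now on.

\begin{Th}\label{th:cons}
Under Conditions C1--C7, for either weight, $\wh\theta\to\theta_0$ in probability.
\end{Th}

\begin{Th}\label{th:main}
Under Conditions C1--C7, for either weight,
\[
\sqrt n(\wh\theta-\theta_0)=-A^{-1}\sqrt n\,\Pn\psi+o_p(1)\to N\{0,A^{-1}B(A^{-1})\trans\}
\]
in distribution, where $B=E\big([\Delta g_0(Z,V^0)\{W-\mu_0(Z,V^0)\}]^{\otimes2}\big)$ and $x^{\otimes2}=xx\trans$. With the efficient weight, the limiting covariance is $\{E(S\eff^{\otimes2})\}^{-1}$ and $\wh\theta$ is semiparametrically efficient.
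\end{Th}

Both theorems follow from one expansion, valid on the whole parameter space.

\begin{Pro}\label{pro:exp}
Under Conditions C1--C7,
\[
\sup_{\theta\in\Theta}\frac{|\Psi_n(\theta)-\Psi(\theta)-\Pn\psi|}{n^{-1/2}+|\theta-\theta_0|}\to0\quad\text{in probability}.
\]
\end{Pro}

\section{Discussion}\label{sec:disc}

The proof shows where each bandwidth condition matters. Estimating the weight contributes a term of order $n^{-1/2}(nh^3b)^{-1/2}$ at $\theta_0$, and smoothing contributes a bias of order $h^2$, including the effect of the boundary of $\cI$. All random terms that vary with $\theta$ are negligible with a power of $n$ to spare. A union bound therefore gives uniformity, and no logarithmic factor has to be added to C2.

A theorem for $d\ge2$ would need conditions different from C1--C2, and we do not claim one. Signed kernels are the natural device, but their vanishing moments do not reduce the boundary bias of $\wh\mu$. We also do not consider Theorem 3 of ZMLL, on estimating $m$ itself.

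\section*{Supplement}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Notation}

Throughout, $n$ is large and $\delta=|\theta-\theta_0|$. The constants in $\lesssim$ and $O(\cdot)$ do not depend on $n,\theta,t,v$, and $\|\cdot\|_k$ is the $L^k$ norm under the law of the data. By C2,
\begin{equation}\label{eq:bw}
(nhb)^{-1/2}=o(h),\qquad h\ge n^{-1/3},\qquad h^2=o(n^{-1/2}).
\end{equation}

By C1 and the Cauchy--Schwarz inequality, $K,K',K''$ lie in $L^1\cap L^2$. Hence $K$ and $K'$ are bounded and H\"older with exponent $1/2$. Put $K^*=K+|K'|$. Monotonicity and integration by parts give $\int(1+u^2)K^*(u)du<\infty$.

Since $V$ is bounded for every $\theta$ near $\theta_0$, $X$ is bounded, and so $|V-V^0|\lesssim\delta$. The length of $\cI$ is bounded above and below by C3. Outside $\cI$ we set $r=0$ and continue $\mu$ and $\lambda$ along their tangent lines. For bounded $\gamma$,
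\begin{equation}\label{eq:comp}
E\{\Delta\gamma(Z,X)\}=E\int\gamma(t,X)Y(t)\lambda_0(t,V^0)\,dt .
\end{equation}
In particular, $(Z,V)$ has the bounded density $r\lambda$ on $\{\Delta=1\}$. As $\lambda_0$ is Lipschitz, the definition of $\lambda$ and (\ref{eq:comp}) give
\begin{equation}\label{eq:mustar}
\lambda_0(t,V^0)=\lambda(t,V)+O(\delta),\qquad E(W\mid V,Z,\Delta=1)=\mu(Z,V)+O(\delta).
\end{equation}

We write $\xi\prec\kappa$ if, for all $\epsilon,D>0$, we have $\pr(|\xi|>n^\epsilon\kappa)\le n^{-D}$ for large $n$, uniformly in any nonrandom parameters. This relation is preserved by finite sums and products, and by maxima over polynomially many terms. Call $\xi$ {\it negligible} if $\xi\prec n^{-1/8}(n^{-1/2}+\delta)$. By (\ref{eq:bw}), the following quantities are negligible:
\[
n^{-1/2}h^{1/2},\qquad n^{-1/2}\delta/h,\qquad n^{-1/2}\delta^{1/4},\qquad h\delta,\qquad (h+\delta)/(nh^2).
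\]

We use the inequality of Rosenthal (1970): for independent centered $\xi_i$ and $k\ge2$,
\[
\Big\|\sum_i\xi_i\Big\|_k\le c_k\Big\{\Big(\sum_iE|\xi_i|^2\Big)^{1/2}+\Big(\sum_iE|\xi_i|^k\Big)^{1/k}\Big\}.
\]
For a function $G$ of $q$ observations, $\Un G$ is its average over all $q$-tuples of distinct indices. We call $G$ {\it canonical} if integrating out any one argument gives zero.

\subsection{Four useful lemmas}

\begin{Lem}\label{lem:U}
If $G$ is canonical of order $q$, then $\Un G\prec n^{-q/2}(\|G\|_2+n^{-1/2}\|G\|_\infty)$.
\end{Lem}

\noindent Proof: Let $\mathbb P^1,\dots,\mathbb P^q$ be the averages over $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations. Then $\Un G$ is the average of $\mathbb P^1\cdots\mathbb P^qG$ over all permutations of the sample. By Markov's inequality, it suffices to show for every $k\ge2$ that
\[
\|\mathbb P^1\cdots\mathbb P^qG\|_k\lesssim n^{-q/2}(\|G\|_2+n^{1/k-1/2}\|G\|_\infty),
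\]
with a constant depending on $k$ and $q$. This is trivial for $q=0$. Put $\Gamma(o)=\|\mathbb P^2\cdots\mathbb P^qG(o,\cdot)\|_k$. Rosenthal's inequality for the first block given the others, followed by Minkowski's inequality, bounds the left side by a multiple of $n^{-1/2}\|\Gamma\|_2+n^{1/k-1}\|\Gamma\|_\infty$. Now apply the induction hypothesis to $G(o,\cdot)$. \qed

\begin{Lem}\label{lem:pop}
For $\phi=\mu,\lambda,\lambda',g$, the map $\theta\mapsto\phi_\theta(t,V_\theta)$ is H\"older with exponent $1/4$ in $\|\cdot\|_2$, uniformly in $t$. The function $\Psi$ is H\"older, and $\Psi(\theta)=A(\theta-\theta_0)+O(\delta^{5/4})$, where
\begin{equation}\label{eq:A}
A=-E\int(g_0\lambda_0')(t,V^0)\{W-\mu_0(t,V^0)\}^{\otimes2}Y(t)\,dt .
\end{equation}
\end{Lem}

\noindent Proof: Fix $t$ and let $\eta=|\theta-\theta_1|$ be small. Take $(\xi,\phi)=(W,\mu)$ or $(\lambda_0(t,V^0),\lambda)$, and put $R(\theta,\theta_1)=E\{Y(t)|\xi-\phi_{\theta_1}(t,V_\theta)|^2\}$. This is Lipschitz in its first argument. As a function of its second argument it is smallest at the first, because conditional means minimize squared error. Hence
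\[
R(\theta,\theta_1)\le R(\theta_1,\theta_1)+O(\eta)\le R(\theta_1,\theta)+O(\eta)\le R(\theta,\theta)+O(\eta).
\]
By Pythagoras' theorem, $\int|\phi_\theta-\phi_{\theta_1}|^2r_\theta\,dv=R(\theta,\theta_1)-R(\theta,\theta)\lesssim\eta$. Thus $\phi_\theta-\phi_{\theta_1}$ is $O(\eta^{1/2})$ in $L^2(\cI_\theta)$. Its derivative is Lipschitz, so a difference quotient with step $\eta^{1/4}$ shows that the derivative is $O(\eta^{1/4})$ in $L^2(\cI_\theta)$. Together with $|V_\theta-V_{\theta_1}|\lesssim\eta$ and (\ref{eq:comp}), this proves the H\"older claims.

Since $E[\{W-\mu(t,V)\}Y(t)\mid V]=0$, (\ref{eq:comp}) gives, for any bounded $\gamma$,
\begin{equation}\label{eq:drift}
E[\Delta\gamma(Z,V)\{W-\mu(Z,V)\}]
=E\int\gamma(t,V)\{W-\mu(t,V)\}Y(t)\{\lambda_0(t,V^0)-\lambda_0(t,V)\}dt .
\end{equation}
The last factor is $-\lambda_0'(t,V^0)W\trans(\theta-\theta_0)+O(\delta^2)$. Take $\gamma=g$ and replace $g(t,V)$ and $\mu(t,V)$ by their values at $\theta_0$, at a cost $O(\delta^{5/4})$. The same centering then lets us replace $W\trans$ by $(W-\mu_0)\trans$. \qed

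\bigskip
We center the kernel estimators at smoothed functions. For $\phi=\mu,\lambda$, define
\begin{gather*}
\bar r(t,v)=\int K(u)\,r(t,v+hu)\,du,\qquad
\bar\phi(t,v)=\frac{\int K(u)\,(r\phi)(t,v+hu)\,du}{\bar r(t,v)},\\
\wt\lambda(t,v)=\int K_b(s-t)\bar\lambda(s,v)\,ds .
\end{gather*}
On $[0,\tau]\times\cI$, both $\bar r$ and $\wt\lambda$ are bounded away from zero, because $K\ge0$ and at least a third of its mass falls in the relevant interval. Put $\bar g=\wt\lambda'/\wt\lambda$ for the efficient weight and $\bar g=g$ for a prescribed weight. To measure the bias up to the boundary, define for $v\in\cI$
\[
\omega(v,u)=\min(1,h|u|)+1(v+hu\notin\cI),\qquad e(v)=\int(1+|u|)K^*(u)\,\omega(v,u)\,du .
\]
Then $e\lesssim1$. Also $\int_\cI e\,dv\lesssim h$, because $\int_\cI\omega(v,u)dv\lesssim h|u|$. Lemma \ref{lem:U} then gives $\Pn e(V)\prec h$.

\begin{Lem}\label{lem:bias}
On $[0,\tau]\times\cI$, for $\phi=\mu,\lambda$,
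\[
|\bar r-r|+h|\bar r'|\lesssim e,\qquad|\bar\phi-\phi|\lesssim he,\qquad|\bar\phi'-\phi'|\lesssim e,\qquad|\bar g-g|\lesssim e+b .
\]
Moreover, $\|\Delta\{\bar g(Z,V)-\bar g_0(Z,V^0)\}\|_2\lesssim h^{1/2}+\delta^{1/4}$.
\end{Lem}

\noindent Proof: Suppress $t$. Whether or not $v+hu$ lies in $\cI$,
\[
r(v+hu)=r(v)+O(\omega),\qquad r(v+hu)\{\phi(v+hu)-\phi(v)\}=hu\{r(v)\phi'(v)+O(\omega)\}.
\]
Integrate these against $K$ and $K'$, using $\int uK=\int K'=0$ and $\int uK'=-1$. The first two bounds follow directly, and the third from
\[
(\bar r\bar\phi')(v)=-h^{-1}\int K'(u)\,r(v+hu)\{\phi(v+hu)-\bar\phi(v)\}du=(r\phi')(v)+O\{e(v)\}.
\]
For the efficient weight we obtain
$\bar g=\int K_b(s-t)\lambda'(s,v)ds\big/\!\int K_b(s-t)\lambda(s,v)ds+O(e)$.
The two claims on $\bar g$ now follow from C5, and from Lemma \ref{lem:pop} with (\ref{eq:comp}), respectively. They are immediate for a prescribed weight. \qed

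\bigskip
To linearize the estimated weight, write $d\bar M(s)=dN(s)-Y(s)\bar\lambda(s,v)ds$ and put
\[
J(t,v;O)=\int\frac{K_b(s-t)}{\bar r(s,v)}\,d\bar M(s),\qquad\zeta(t,v;O)=K_h(V-v)J(t,v;O).
\]
Let $\ell=\zeta'/\wt\lambda$ for the efficient weight, and $\ell=0$ for a prescribed weight. The definition of $\bar\lambda$ gives $E\{K_h(V-v)d\bar M(s)\}=0$ for all $v$. Hence $\zeta$, $\zeta'$ and $\ell$ have mean zero. They satisfy
\begin{equation}\label{eq:env}
|\zeta|+h|\zeta'|+h|\ell|\lesssim F(O):=K_h^*(V-v)\{1+\Delta K_b(Z-t)\},
\end{equation}
where $EF\lesssim1$ and $EF^2+\|F\|_\infty\lesssim(hb)^{-1}$. By (\ref{eq:bw}), uniformly in $(t,v)$,
\begin{equation}\label{eq:ell}
E\ell^2=o(n),\qquad|\ell|\lesssim nh .
\end{equation}

\begin{Lem}\label{lem:lin}
With suprema over $[0,\tau]\times\cI$,
\begin{gather*}
\sup\big(|\wh r-\bar r|+h|\wh r'-\bar r'|+|\wh\mu-\bar\mu|\big)\prec(nh)^{-1/2}\le h,\\
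\sup|\wh\lambda-\wt\lambda|\prec h,\qquad\sup|\Pn\ell|\prec1,\qquad\sup|\wh g-\bar g-\Pn\ell|\prec h .
\end{gather*}
\end{Lem}

\noindent Proof: At a fixed $(t,v)$, the first line follows from Lemma \ref{lem:U} with $q=1$. The averages involved are H\"older in $v$ with constants polynomial in $n$, so a polynomial grid gives uniformity in $v$. For $t$, use $O(n)$ points with $\pr(t_{j-1}<Z<t_j)\le1/n$. Each of these intervals contains $\prec1$ observations, so moving $t$ up to the next point changes the averages by $\prec(nh)^{-1}$.

At a fixed $(t,v)$, (\ref{eq:env}) and Lemma \ref{lem:U} give $\Pn F\prec1$ and $|\Pn\zeta|+h|\Pn\zeta'|\prec h$. We have the identities
\[
\wh\lambda-\wt\lambda=\Pn\int K_b(s-t)\frac{K_h(V-v)}{\wh r(s,v)}\,d\bar M(s),\qquad
\frac1{\wh r}=\frac1{\bar r}-\frac{\wh r-\bar r}{\bar r^2}+\frac{(\wh r-\bar r)^2}{\wh r\,\bar r^2}.
\]
Substituting the second into the first gives three terms. The first is $\Pn\zeta$. The third, and $h$ times its derivative, are $\prec h^2$ by the bounds just proved. The second is $-n^{-2}\sum_{i,j}G(O_i,O_j)$, where
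\[
G(O_1,O_2)=\int K_b(s-t)K_h(V_1-v)\frac{K_h(V_2-v)Y_2(s)-\bar r(s,v)}{\bar r^2(s,v)}\,d\bar M_1(s).
\]
Both $G$ and $hG'$ are canonical and are bounded by a multiple of $F(O_1)\{1+K_h^*(V_2-v)\}$. For each of them, the terms with $i=j$ contribute $\lesssim(nh)^{-1}\Pn F\prec h^2$. By Lemma \ref{lem:U}, the other terms contribute $\prec n^{-1}(h^2b)^{-1/2}+n^{-3/2}(h^2b)^{-1}\lesssim h^2$. Therefore
\[
\wh\lambda-\wt\lambda\prec h,\qquad\wh\lambda'-\wt\lambda'-\Pn\zeta'\prec h,\qquad\Pn\zeta'\prec1 .
\]
When $\wh r$ is bounded below, these functions are H\"older in $(t,v)$ with polynomial constants, so a grid makes the bounds uniform. Dividing $\wh\lambda'$ by $\wh\lambda$ completes the proof. \qed

\subsection{Proof of Proposition \ref{pro:exp}}

Fix $\theta$. A subscript $i$ on a function of $(t,v)$ means evaluation at $(Z_i,V_i)$. We regard the weights as functions of observations by writing $\bar g(O_1)=\Delta_1\bar g(Z_1,V_1)$ and $\ell(O_1,O_2)=\Delta_1\ell(Z_1,V_1;O_2)$.

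\medskip\noindent{\it Step 1: change the weight by conditioning.} Put
\[
\wt g_i=\frac n{n-1}\,\frac{\wh r_i}{\bar r_i}\Big\{\bar g(O_i)+\frac1{n-2}\sum_{k\ne i}\ell(O_i,O_k)\Big\},\qquad\rho_i=\Delta_i(\wh g_i-\wt g_i).
\]
Lemma \ref{lem:lin} and (\ref{eq:ell}) give $\max_i|\rho_i|\prec h$. Every $\rho_i$ is measurable with respect to ${\cal G}=\sigma\{(V_j,Z_j,\Delta_j):j\le n\}$, and the $W_i$ are independent and bounded given $\cal G$. Rosenthal's inequality, applied conditionally, yields
\[
n^{-1}\sum_i\rho_i\{W_i-E(W_i\mid{\cal G})\}\prec n^{-1/2}h .
\]
By (\ref{eq:mustar}), Lemmas \ref{lem:bias} and \ref{lem:lin}, and $\Pn e(V)\prec h$,
\[
n^{-1}\sum_i|\rho_i|\,|E(W_i\mid{\cal G})-\wh\mu_i|\prec h\{\delta+h^2+(nh)^{-1/2}\}.
\]
Both bounds are negligible, so we may replace $\wh g_i$ by $\wt g_i$ in $\Psi_n$. The factor $\wh r_i$ in $\wt g_i$ cancels the denominator of $\wh\mu_i$. To record the result, let
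\begin{gather*}
a(O_1,O_2)=\Delta_1(W_1-W_2)Y_2(Z_1)K_h(V_2-V_1)/\bar r(Z_1,V_1),\\
H(O_1,O_2,O_3)=\{\bar g(O_1)+\ell(O_1,O_3)\}\,a(O_1,O_2).
\end{gather*}
Since $a(O_i,O_i)=0$, we have exactly
\begin{equation}\label{eq:Ustat}
n^{-1}\sum_i\Delta_i\wt g_i(W_i-\wh\mu_i)=\Un H+(n-2)^{-1}\Un(\ell a),
\end{equation}
where $\ell a$ stands for $\ell(O_1,O_2)a(O_1,O_2)$. Note that $|a|\lesssim K_h(V_2-V_1)$.

\medskip\noindent{\it Step 2: the last term of (\ref{eq:Ustat}) is negligible.} Only the efficient weight is concerned. Fix $O_1$ with $\Delta_1=1$, and write $(t,v)=(Z_1,V_1)$. Differentiate $\zeta=K_hJ$, and use $|J'|\lesssim(1+e/h)\{1+\Delta K_b(Z-t)\}$ from Lemma \ref{lem:bias}. This gives
\[
(\wt\lambda\bar r)(t,v)\,E(\ell a\mid O_1)=-h^{-2}\int K(u)K'(u)\Phi(v+hu)\,du+O[h^{-2}\{h+e(v)\}],
\]
where $\Phi(x)=f_V(x)E\{J(t,v;O_2)Y_2(t)(W_1-W_2)\mid V_2=x,O_1\}$. By (\ref{eq:comp}) and (\ref{eq:mustar}),
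\[
\Phi(x)=\int\frac{K_b(s-t)}{\bar r(s,v)}\{1(s\ge t)\lambda(s,x)-\bar\lambda(s,v)\}\,r(s\vee t,x)\{W_1-\mu(s\vee t,x)\}\,ds+O(\delta).
\]
The integral is bounded and Lipschitz in $x$ on $\cI$, and vanishes outside $\cI$. Thus $\Phi(v+hu)$ equals a constant plus $O\{\omega(v,u)+\delta\}$. Because $\int KK'=0$, we obtain $|E(\ell a\mid O_1)|\lesssim h^{-2}\{h+e(V_1)+\delta\}$.

Further, $|\ell a|\lesssim h^{-2}F(O_2)$. By Lemma \ref{lem:U} given $O_1$, the average of $\ell a$ over the other observations differs from $E(\ell a\mid O_1)$ by $\prec h^{-1}$. Averaging over the first argument gives $n^{-1}\Un(\ell a)\prec(h+\delta)/(nh^2)$, which is negligible.

\medskip\noindent{\it Step 3: decompose $\Un H$.} Let $P_j$ integrate out the $j$th argument. Hoeffding's decomposition is $H=\sum_SH_S$, where $S$ runs over the subsets of $\{1,2,3\}$ and $H_S=\prod_{j\in S}(1-P_j)\prod_{j\notin S}P_jH$. Each $H_S$ is canonical in the arguments indexed by $S$.

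Three components are negligible. For the first two we use (\ref{eq:ell}) and the bound on $a$. The third is $H_{\{3\}}(O)=P_1[\ell(O_1,O)\{W_1-\bar\mu(Z_1,V_1)\}]$. Conditioning on $(V_1,Z_1,\Delta_1)$, and using (\ref{eq:mustar}), (\ref{eq:env}) and Lemma \ref{lem:bias}, bounds it by a multiple of $\delta/h+\int_\cI K_h^*(V-v)e(v)dv$. Lemma \ref{lem:U} then gives the last column of this table of orders.
\[
\begin{array}{c|ccc}
S&\|H_S\|_2&\|H_S\|_\infty&\Un H_S\\ \hline
\{1,2\}&h^{-1/2}&h^{-1}&n^{-1/2}h\\
\{1,2,3\}&(n/h)^{1/2}&n&n^{-1/2}h\\
\{3\}&\delta/h+h^{1/2}&\delta/h+1&n^{-1/2}(\delta/h+h^{1/2})
\end{array}
\]

To collect the remaining components, define a linear operator by
\[
(Q\gamma)(o)=\gamma(o)Ea(o,O)+E\{\gamma(O)a(O,o)\}-2E\{\gamma(O_1)a(O_1,O_2)\}.
\]
By the Cauchy--Schwarz inequality, its norms on $L^2$ and $L^\infty$ are at most a multiple of
\begin{equation}\label{eq:schur}
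\sup_oE\{|a(o,O)|+|a(O,o)|\}\lesssim1 .
\end{equation}
The components $\{1\}$ and $\{2\}$ sum to $\Pn Q\bar g$. The components $\{1,3\}$ and $\{2,3\}$ sum to $\Un Q\ell$, where $Q$ acts on the first argument of $\ell$; the kernel $Q\ell$ is canonical. We have shown that
\begin{equation}\label{eq:red}
\Psi_n(\theta)=EH+S_n(\theta)+\text{negligible terms},\qquad S_n(\theta)=\Pn Q\bar g+\Un Q\ell .
\end{equation}

\medskip\noindent{\it Step 4: $S_n(\theta)-S_n(\theta_0)$ is negligible.} We claim that
\begin{equation}\label{eq:lip}
\|Q-Q_0\|_{L^2\to L^2}\lesssim\delta/h,\qquad\|\ell-\ell_0\|_2\lesssim n^{1/2}\delta/h .
\end{equation}
Outside a fixed ball in $\Theta$ centered at $\theta_0$, this follows from (\ref{eq:ell}) and (\ref{eq:schur}). Inside it, differentiate along the segment from $\theta_0$ to $\theta$.

The kernels $a$ and $\ell$ depend on $\theta$ only through $K$ and $K'$ at $\beta\trans(X_2-X_1)/h$, and through the bounded coefficients $\bar r,h\bar r',\bar\lambda,h\bar\lambda'$ at $(s,V_1)$. These coefficients are built from expectations over $O_2$ of $h^{-1}K$ or $h^{-1}K'$ at the same argument, multiplied by $Y_2(s)$ or $Y_2(s)\lambda_0(s,V_2^0)$. As $X$ is bounded and $K',K''\in L^1$, they are Lipschitz in $\theta$ with constant $O(1/h)$. Hence, with $K^*$ enlarged to $K+|K'|+|K''|\in L^1\cap L^2$,
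\[
|\partial_\theta a|\lesssim h^{-1}K_h^*(V_2-V_1),\qquad\|\partial_\theta\ell\|_2\lesssim h^{-2}\sup_{t,v}\|F\|_2\lesssim n^{1/2}/h .
\]
Integrating along the segment gives (\ref{eq:lip}), because $Q$ is linear in $a$.

By (\ref{eq:lip}) and Lemma \ref{lem:bias}, $Q\bar g-Q_0\bar g_0$ is bounded and has $L^2$ norm $O(\delta/h+h^{1/2}+\delta^{1/4})$. Likewise, $Q\ell-Q_0\ell_0$ is $O(nh)$ and has $L^2$ norm $O(n^{1/2}\delta/h)$. Lemma \ref{lem:U} gives
\[
S_n(\theta)-S_n(\theta_0)\prec n^{-1/2}(\delta/h+h^{1/2}+\delta^{1/4}),
\]
which is negligible.

\medskip\noindent{\it Step 5: identify $S_n(\theta_0)$ and $EH$.} First let $\theta=\theta_0$. Since $Q\ell$ is canonical, $E|\Un Q\ell|^2\lesssim n^{-2}\|\ell\|_2^2=o(1/n)$. By Lemma \ref{lem:bias}, $\|Q\bar g-Qg\|_2\to0$, where $g(O)=\Delta g(Z,V)$. The first two terms of $(Qg)(O)$ are
\[
\Delta g(Z,V)\{W-\bar\mu(Z,V)\}-\int Y(t)\int_\cI K_h(V-v)\frac{(g\lambda r)(t,v)}{\bar r(t,v)}\{W-\mu(t,v)\}\,dv\,dt .
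\]
This expression is bounded. It converges to $\psi$ whenever $V$ is interior to $\cI$, as one sees by substituting $v=V+hu$. Since $E\psi=0$, dominated convergence gives $\|Qg-\psi\|_2\to0$. Both $Q\bar g$ and $\psi$ are centered, so
\[
S_n(\theta_0)=\Pn\psi+o_p(n^{-1/2}).
\]

For general $\theta$, we have $EH=E[\Delta\bar g(Z,V)\{W-\bar\mu(Z,V)\}]$. Replacing $\bar\mu$ by $\mu$ costs $O\{hEe(V)\}=O(h^2)$. By (\ref{eq:drift}) with $\gamma=\bar g-g$, replacing $\bar g$ by $g$ then costs $O\{(h+b)\delta\}$. Thus $EH=\Psi(\theta)+o(n^{-1/2}+\delta)$, uniformly in $\theta$.

\medskip\noindent{\it Step 6: uniformity.} Take a grid in $\Theta$ of mesh $n^{-D}$ and polynomial size. By a union bound, the negligible terms are $o_p(n^{-1/2}+\delta)$ uniformly on the grid. Hence (\ref{eq:red}) and Steps 4 and 5 prove the proposition on the grid.

By Lemma \ref{lem:lin}, with probability tending to one, all denominators in $\Psi_n$ are bounded away from zero at all grid points. They remain so at distance $n^{-D}$ when $D$ is large, because their Lipschitz constants are polynomial in $n$. There $\Psi_n$ is H\"older with exponent $1/2$ and a constant $n^{D_0}$, where $D_0$ does not depend on $D$. The function $\Psi$ is H\"older by Lemma \ref{lem:pop}. For large $D$, moving to the nearest grid point therefore changes $\Psi_n$, $\Psi$ and $\delta$ by $O(1/n)$. \qed

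\subsection{Proof of Theorems \ref{th:cons} and \ref{th:main}}

Lemma \ref{lem:pop}, C6 and C7 give $|\Psi(\theta)|\ge c|\theta-\theta_0|$ on $\Theta$ for some $c>0$. Proposition \ref{pro:exp} at $\wh\theta$ reads
\[
\Psi(\wh\theta)=-\Pn\psi+o_p(n^{-1/2}+|\wh\theta-\theta_0|).
\]
It follows that $\wh\theta-\theta_0=O_p(n^{-1/2})$, which proves Theorem \ref{th:cons}. Lemma \ref{lem:pop} now gives $A(\wh\theta-\theta_0)=-\Pn\psi+o_p(n^{-1/2})$. The martingale isometry and (\ref{eq:comp}) show that
\[
E(\psi^{\otimes2})=E\int(g_0^2\lambda_0)(t,V^0)\{W-\mu_0(t,V^0)\}^{\otimes2}Y(t)\,dt=B,
\]
and the central limit theorem yields the stated limit.

For the efficient weight, $\lambda_0'=g_0\lambda_0$. Comparing with (\ref{eq:A}) gives $-A=B=E(S\eff^{\otimes2})$, so $\wh\theta$ has influence function $B^{-1}S\eff$ and limiting covariance $B^{-1}$. An asymptotically linear estimator is regular and efficient if its influence function is a gradient of the parameter and lies in the tangent space (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). We check these two properties.

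The likelihood factors into failure, censoring and covariate parts. A smooth submodel in which $\theta$ moves with velocity $\dot\theta$ therefore has a score of the form
\[
s=\int\{g_0(t,V^0)W\trans\dot\theta+\gamma_1(t,V^0)\}\,dM(t)+\int\gamma_2(t,X)\,dM_c(t)+\gamma_3(X),
\]
where $M_c$ is the censoring martingale. The last two terms are orthogonal to $S\eff$, since $M$ and $M_c$ are orthogonal martingales given $X$. The identity $E[\{W-\mu_0(t,V^0)\}Y(t)\mid V^0]=0$ removes $\gamma_1$ and gives $E(S\eff\,s)=B\dot\theta$. Hence $B^{-1}S\eff$ is a gradient.

Finally, keep the censoring and covariate laws fixed. For $\theta$ near $\theta_0$, take the hazard
\[
\lambda_0\{t,\;V_\theta-(\theta-\theta_0)\trans\mu_0(t,V_\theta)\},\qquad t\le\tau .
\]
The hazard after $\tau$ does not affect the law of $O$, and we set it to one. This hazard depends on $X$ only through $V_\theta$, so it defines a submodel. Its score at $\theta_0$ is $\int g_0(W-\mu_0)\,dM=S\eff$. Thus $B^{-1}S\eff$ lies in the tangent space, and $\wh\theta$ is efficient. \qed

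\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. {\it Ann. Probab.} 21, 1494--1542.
\item Chen, Y. Q. (2007). Additive expectancy regression. {\it J. Amer. Statist. Assoc.} 102, 153--166.
\item Chen, Y. Q. and Cheng, S. (2005). Semiparametric regression analysis of mean residual life with censored survival data. {\it Biometrika} 92, 19--29.
\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. {\it Ann. Henri Poincar\'e} 14, 1837--1926.
\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
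\item Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. {\it Bernoulli} 26. arXiv:1612.00068.
\item Oakes, D. and Dasu, T. (1990). A note on residual life. {\it Biometrika} 77, 409--410.
\item Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. {\it Econometrica} 57, 1027--1057.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. {\it Econometrica} 57, 1403--1430.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\it Israel J. Math.} 8, 273--303.
\item Schick, A. (1993). On efficient estimation in regression models. {\it Ann. Statist.} 21, 1486--1521.
\item Shao, Y., Cook, R. D. and Weisberg, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.
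\item Sun, Q., Zhu, R., Wang, T. and Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. {\it Biometrika} 106. arXiv:1704.05046.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2020). Semiparametric regression of mean residual life with censoring and covariate dimension reduction. arXiv:2011.04067.
\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2024). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. {\it Ann. Appl. Statist.} 18, 2403--2423.
\item Zhao, G., Ma, Y. and Lu, W. (2017). Efficient estimation for dimension reduction with censored data. arXiv:1710.05377.
\end{list}
\endgroup

\end{document}
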